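\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Riesz bases in Sobolev spaces of variable order and minimum energy controls for linear time-delay equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the exponential solutions of a scalar autonomous linear equation with point-wise delays, whether retarded, neutral or mixed, form a Riesz basis after grouping in clusters of bounded size. The space is a Sobolev space whose order varies along the delay interval, and this order is the Newton polygon of the characteristic function. Up to an additive constant of modulus less than $1/2$, no other Lipschitz order has this property. The basis theorem extends to systems with one neutral delay under an explicit generic condition. For retarded systems the condition is invertibility of the matrix at the largest delay. We apply these results to expand minimum energy null controls in unconditionally convergent spectral series. For first order scalar retarded equations with point-wise delays, the series of modal optimal controls converges for every square integrable initial state if and only if the control time is at least twice the largest delay.
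\end{abstract}

\section{Introduction}

Let $0=r_0<r_1<\ldots<r_N=1$, and let $a_j,d_j$ be real numbers such that $a_N$ and $d_N$ are not both zero. Our basic object is the control equation
\begin{equation}\label{eq}
\dot x(t)+\sum_{j=1}^N d_j\dot x(t-r_j)=\sum_{j=0}^N a_jx(t-r_j)+u(t),\qquad t\ge0,
\end{equation}
with the characteristic function
\begin{equation}\label{char}
D(z)=iz+\sum_{j=1}^N d_j\,iz\,e^{-ir_jz}-\sum_{j=0}^N a_je^{-ir_jz}.
\end{equation}
States and controls may be complex. Denote by $r_*$ the largest $r_j$ with $d_j\ne0$, and put $r_*=0$ if there is none. We call the equation retarded if $r_*=0$, neutral if $r_*=1$, and mixed otherwise. Each zero $z$ of $D$ gives the exponential solutions $t^pe^{izt}$ of the uncontrolled equation, where $p$ is less than the multiplicity of $z$.

For $T>1$ let $\widehat u_T(\cdot\,;\varphi)$ be the control of least $L^2(0,T)$ norm for which the solution with initial state $\varphi$ vanishes on $[T-1,T]$. Barkhayev \cite{B} computed this control for $T$ close to $1$. He showed that after time reversal it lies in the characteristic space $E_T$, the closed span of the exponential solutions in $L^2(0,T)$. One would therefore like to expand states and optimal controls in these solutions.

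For neutral equations this is possible. Their exponential solutions, suitably grouped, form a Riesz basis of $W^{1,2}(-1,0)$; see \cite{VY,VI,RSR} for results of this kind. This fact underlies the moment method of Rabah and Sklyar \cite{RS}. If $d_N=0$, infinitely many zeros of $D$ escape along a logarithmic curve and the basis property is lost. The classical expansion theorems for retarded equations give convergence at later times, on smaller intervals, or for restricted data \cite{BC,BM,VL}. For mixed systems, Riesz bases have been used for a part of the spectrum \cite{RSB}. Pandolfi, Priola and Zabczyk \cite{PPZ} name the lack of the Riesz property as the obstacle to computing the control energy of retarded systems. For the same reason, Barkhayev and Lyubarskii \cite{BL} needed a summation method to recover the optimal control of a model retarded equation.

We show that the basis property returns when \emph{the smoothness of the state is allowed to depend on the point of the delay interval}. Consider $\dot x(t)=a_1x(t-1)$. Here $\Im z_k=\log|z_k|+O(1)$, so $|e^{iz_k\theta}|$ is of size $|z_k|^{-\theta}$. In a Sobolev norm of constant order all these functions concentrate at $\theta=-1$. If instead we take $1+\theta$ derivatives at the point $\theta$, the size becomes $|z_k|$ on the whole of $[-1,0]$. We prove that, when the zeros are simple (that is, $a_1\ne-1/e$), the exponentials are complete in the space $H^{1+\theta}(-1,0)$ of variable order and
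\[
\Big\|\sum_k c_ke^{iz_k\theta}\Big\|^2_{H^{1+\theta}(-1,0)}\asymp\sum_k(1+|z_k|^2)|c_k|^2 .
\]
This space lies between $W^{1,2}(-1,0)$ and the usual state space $M^2=\C\times L^2(-1,0)$. The solution semigroup acts on it and is similar there to a semigroup of normal operators.

For the equation (\ref{eq}) the right order is
\begin{equation}\label{nu}
\nu(\theta)=\min\Big\{1,\frac{1+\theta}{1-r_*}\Big\},\qquad -1\le\theta\le0\qquad(\nu\equiv1\ \text{ if } r_*=1).
\end{equation}
For a scalar equation of arbitrary order it is the Newton polygon of the characteristic function. Our main result, Theorem~\ref{scalar}, says that the exponential solutions, grouped in clusters of bounded size, form a Riesz basis in the space of a Lipschitz order $s$ \emph{if and only if} $s-\nu$ is a constant in $(-\frac12,\frac12)$.

We also obtain Riesz bases for the systems
\begin{equation}\label{sys}
\dot{\mathbf x}(t)-A_{-1}\dot{\mathbf x}(t-1)=A\mathbf x(t-1)+\int_{(-1,0]}d\eta(\theta)\,\mathbf x(t+\theta)+Bu(t),\qquad \mathbf x(t)\in\C^n .
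\end{equation}
The matrix $A_{-1}$ and the finite matrix measure $\eta$ are arbitrary, while $A$ must satisfy an explicit generic condition. For $A_{-1}=0$ this condition is $\det A\ne0$.

For the minimum energy problem for (\ref{eq}) we draw the following conclusions. If $\varphi\in H^\nu(-1,0)$, in particular if $\varphi\in W^{1,2}(-1,0)$, then the optimal controls of the spectral components of $\varphi$ add up unconditionally to $\widehat u_T(\cdot\,;\varphi)$. For retarded equations this holds for all $\varphi\in M^2$ exactly when $T\ge2$. Moreover, for every $T>1$ the restriction of $\widehat u_T$ to $(0,T-1)$, called the control generator in \cite{B}, is the sum of an exponential series that converges unconditionally in $L^2$.

Several ingredients are classical. Expansion by a generating function with two-sided estimates is the method of the Levin--Golovin theorem \cite{L}. For Sobolev spaces of constant order, including the role of the Muckenhoupt condition, see \cite{Ru,IK}. Our theorem is an analogue of the Levin--Lyubarskii theorem on exponential bases in convex polygons \cite{LL}, with the polygon now drawn in the plane of time and smoothness. Newton polygons have long been used to locate zeros of quasi-polynomials \cite[Ch.~12]{BC}. Spaces of variable order are also well known \cite{Le}, and orders that are monotone along a flow are a standard tool in the theory of resonances \cite{FS}. To our knowledge, they have not been used to construct bases for delay equations.

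Section~2 introduces the spaces and proves a Paley--Wiener theorem for them. Section~3 contains the basis theorems for a general class of entire functions. These are applied to delay equations in Section~4 and to optimal controls in Section~5. Both of the last two sections treat scalar equations first and systems afterwards.

\section{Spaces of variable order}

We write $\br z=(1+|z|^2)^{1/2}$ and use $\lesssim$, $\asymp$ for estimates up to constants. The bilinear action of a distribution $g$ on $f$ is $(g,f)$. For compactly supported $g$ we call $G(z)=(g,e^{izt})$ its \emph{transform}. By the Paley--Wiener--Schwartz theorem, an entire function $G$ is the transform of a distribution supported in $I=[\alpha,\beta]$ if and only if $|G(z)|\le C\br z^C\max_{t\in I}e^{-t\Im z}$ for some $C$.

\paragraph{Definitions.}
Fix even real functions $\kappa_l\in C_0^\infty(\R)$, $l\ge0$, such that $\sum\kappa_l^2=1$, $0\notin\operatorname{supp}\kappa_1$ and $\kappa_l(\xi)=\kappa_1(2^{1-l}\xi)$ for $l\ge1$. Let $\Delta_l$ be the Fourier multiplier with symbol $\kappa_l$. For a bounded Lipschitz function $s:\R\to\R$, the space $H^s(\R)$ consists of the tempered distributions with
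\[
\|f\|_s^2=\sum_{l\ge0}\int_\R 4^{ls(t)}|\Delta_lf(t)|^2\,dt<\infty .
\]
For constant $s$ this is the usual Sobolev space. We recall the standard properties that we need, with their reasons.

Considering the cases $|t-t'|\le2^{-l/2}$ and $|t-t'|>2^{-l/2}$, we get $2^{l(s(t)-s(t'))}\le C(1+2^l|t-t'|)^C$. Schur's test then gives:
\begin{itemize}
\item[(P1)] Integral operators with kernels $O(2^l(1+2^l|t-t'|)^{-p})$, $p$ large, are bounded on $L^2(4^{ls}dt)$ uniformly in $l$.
\end{itemize}
Hence the maps $f\mapsto(\Delta_lf)$ and $(f_l)\mapsto\sum\Delta_lf_l$ make $H^s(\R)$ a retract of $\bigoplus L^2(4^{ls}dt)$. So it is a Hilbert space, the Schwartz class is dense in it, and its dual is $H^{-s}(\R)$.
\begin{itemize}
\item[(P2)] Multiplication by a function in $C_0^\infty(\R)$ is bounded on $H^s(\R)$. So is a Fourier multiplier with $|m^{(p)}(\xi)|\le C_p\br\xi^{-p}$ for all $p$, with a bound depending only on $s$ and the $C_p$.
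\end{itemize}
Indeed, for such an operator $Z$ the kernel of $\Delta_lZ\Delta_k$ satisfies the bound in (P1) with the extra factor $2^{-p|k-l|}$, for every $p$.

Now let $s$ be Lipschitz on $I=[\alpha,\beta]$, and extend it to a bounded Lipschitz function on $\R$. Let $H^s(I)$ be the space of restrictions of elements of $H^s(\R)$ to $(\alpha,\beta)$, with the quotient norm, still written $\|\cdot\|_s$. Let $\widetilde H^s(I)$ be the subspace of elements of $H^s(\R)$ supported in $I$.
\begin{itemize}
\item[(P3)] The spaces $H^s(I)$ and $\widetilde H^{-s}(I)$ are mutually dual. Up to equivalent norms, they do not depend on the extension of $s$.
\end{itemize}
To see this, split $g\in\widetilde H^{-s}(I)$ into two parts, each vanishing near one endpoint, and apply one-sided mollifiers. By (P2) this shows that $C_0^\infty(\alpha,\beta)$ is dense in $\widetilde H^{-s}(I)$, which gives the duality. Two extensions give comparable weights $4^{-ls}$ within distance $2^{-l/2}$ of $I$. Farther away, $|\Delta_lg(t)|\lesssim2^{-lp}\br t^{-1}\|g\|_{-m}$ for any constants $p,m$. This gives the independence of the extension.

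\paragraph{A Paley--Wiener theorem.}
A \emph{polygon} is a continuous concave function on $I$ that is affine on each of finitely many subintervals covering $I$. The maximal such subintervals are its \emph{edges}. For any Lipschitz $s$ on $I$ put
\[
\sigma_s(\mu)=\max_{t\in I}\,(s(t)-\mu t),\qquad V_s(z)=\max_{t\in I}\,\br z^{s(t)}e^{-t\Im z}.
\]
The function $\log V_s$ is Lipschitz in $\C$. We use the logarithmic curves and strips
\[
\Gamma_{\mu,K}:\ z(\xi)=\xi+i\mu\log\br\xi+iK,\qquad
\Pi_{\mu,K}=\{z:|\Im z-\mu\log\br{\Re z}|\le K\}.
\]
In $\Pi_{\mu,K}$ we have $\br z\asymp\br{\Re z}$ and $V_s(z)\asymp\br z^{\sigma_s(\mu)}$. Also,
\begin{equation}\label{out}
|z|\to\infty\quad\text{and}\quad|\Im z-\mu\log\br z|\to\infty\quad\text{uniformly outside }\Pi_{\mu,K}\text{ as }K\to\infty .
\end{equation}

\begin{thm}\label{PW}
Let $s$ be a polygon on $I$, let $g$ be a distribution supported in $I$, and let $G$ be its transform.

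{\rm(i)} For all real $\mu$ and $K$, locally uniformly in $K$,
\[
\int_{\Gamma_{\mu,K}}|G|^2V_s^{-2}\,|dz|\lesssim\|g\|_{-s}^2 .
\]

{\rm(ii)} Conversely, with the sum taken over the slopes $\mu$ of $s$,
\[
\|g\|_{-s}^2\lesssim\sum_\mu\int_{\Gamma_{\mu,0}}|G|^2V_s^{-2}\,|dz| .
\]
\end{thm}

\begin{proof}
Take $\chi\in C_0^\infty(\R)$ equal to $1$ near $I$. For real $c,\mu$ let $\ell$ be a bounded Lipschitz function equal to $c+\mu t$ on $\operatorname{supp}\chi$. We claim that, for compactly supported $h\in L^2(\R)$ and $z(\xi)\in\Gamma_{\mu,K}$,
\begin{equation}\label{syn}
\Big\|\chi(t)\int h(\xi)\br\xi^{-c}e^{iz(\xi)t}\,d\xi\Big\|_\ell\lesssim\|h\|_{L^2}.
\end{equation}

Let $h_k$ be the restriction of $h$ to $2^k\le\br\xi<2^{k+1}$. Put
\[
F_k^{(p)}(t)=\int h_k(\xi)\,(iz(\xi))^p\br\xi^{-c}e^{iz(\xi)t}\,d\xi ,
\]
where $p$ is an integer, nonnegative if $k=0$. On the supports of $h_k$ and $\chi$,
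\[
2^{k\ell(t)}\br\xi^{-c}e^{iz(\xi)t}=e^{i\xi t}e^{b_0(\xi)+b_1(\xi)t}
\]
with $b_0,b_1$ bounded uniformly in $k$. Expanding $e^{b_1t}$ in powers of $t$ and applying Plancherel's theorem to each term, we get
\[
\|2^{k\ell}F_k^{(p)}\|_{L^2(\operatorname{supp}\chi)}\le C_p2^{kp}\|h_k\|_{L^2}.
\]
Fix an integer $p\ge\|\ell\|_\infty+1$. For $l>k$ write $\Delta_l=2^{-lp}\Delta_l'\partial^p$, where $\Delta'_l$ is as in (P1). For $l<k$ write $\chi F_k^{(0)}=\sum_{q=0}^p\partial^q(\chi_qF_k^{(-p)})$, where the $\chi_q$ are multiples of derivatives of $\chi$. In both cases, and directly for $l=k$, (P1) gives
\[
\|2^{l\ell}\Delta_l(\chi F_k^{(0)})\|_{L^2}\lesssim2^{-|k-l|}\|h_k\|_{L^2}.
\]
Young's inequality for sequences now proves (\ref{syn}), locally uniformly in $K$.

Take $c=\sigma_s(\mu)$. Then $\ell\ge s$ on $I$, and $V_s\asymp\br\xi^c$ on $\Gamma_{\mu,K}$. Pairing $g$ with the function in (\ref{syn}) gives
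\[
\Big|\int h(\xi)\br\xi^{-c}G(z(\xi))\,d\xi\Big|\lesssim\|g\|_{-s}\|h\|_{L^2},
\]
which is (i).

For (ii), move the contour in the Fourier inversion formula to $\Gamma_{\mu,0}$. This is allowed in the sense of distributions: between the two contours $G$ grows at most polynomially and transforms of test functions decay rapidly. Thus
\[
g=\lim_{\tau\to\infty}\frac{\chi(t)}{2\pi}\int_{-\tau}^\tau G(z(\xi))\,z'(\xi)\,e^{-iz(\xi)t}\,d\xi .
\]
The point $-z(\xi)$ runs through $\Gamma_{-\mu,0}$. Hence (\ref{syn}), with $-\ell$ in place of $\ell$, gives
$\|g\|^2_{-\ell}\lesssim\int|G(z(\xi))|^2\br\xi^{-2c}d\xi$.
Finally, on $I$ the polygon $s$ is the minimum of the functions $\ell$ that correspond to its slopes. Using this minimum as the extension of $s$, we have $\|g\|_{-s}^2\le\sum_\ell\|g\|^2_{-\ell}$.
\end{proof}

\begin{cor}\label{norm}
If $\mu$ is a slope of the polygon $s$, then $\|e^{izt}\|_{H^s(I)}\asymp V_s(z)$ for $z\in\Pi_{\mu,K}$.
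\end{cor}

\begin{proof}
Integrating (i) in $K$ and using subharmonicity of $|G|^2$, we get $|G(z)|\lesssim V_s(z)\|g\|_{-s}$. This is the upper bound. For the lower bound take $g=\chi e^{-izt}$, where $\chi$ is smooth, is supported in the edge of slope $\mu$, and has integral $1$. Its transform at $z(\xi)\in\Gamma_{\mu,0}$ is $O(\br{\xi-\Re z}^{-p})$ for every $p$, because $\Im(z(\xi)-z)=O(\log(2+|\xi-\Re z|))$. Part (ii), applied on this edge, gives $\|g\|_{-s}\lesssim1/V_s(z)$.
\end{proof}

\section{Bases generated by entire functions}

Let $s=(s_1,\ldots,s_n)$ be polygons on $I$ and let $\delta\in\R^n$. Put
\[
H^s(I)=\prod_jH^{s_j}(I),\qquad V=\operatorname{diag}(V_{s_j}),\qquad\br z^\delta=\operatorname{diag}(\br z^{\delta_j}).
\]
We say that an entire $n\times n$ matrix function $D$ is \emph{of class $(s,\delta)$} if the matrix
\[
\DD(z)=\br z^\delta D(z)V(z)^{-1}
\]
is bounded in $\C$ and, for some $K$, has a bounded inverse outside the union of the strips $\Pi_{\mu,K}$. Here $\mu$ runs through the slopes of $s_1,\ldots,s_n$. Let $\Gamma_*$ be the curve $\Gamma_{\mu,K+1}$ for the largest slope $\mu$. It misses all the strips. Let $\Lambda$ be the zero set of $\det D$.

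\begin{lem}\label{zeros}
Let $D$ be of class $(s,\delta)$. There is $N_0\ge1$ such that every disc of radius $1$ contains at most $N_0$ zeros of $\det D$, counted with multiplicity. For each $\rho>0$ the matrix $\DD^{-1}$ is bounded on $\{z:\operatorname{dist}(z,\Lambda)\ge\rho\}$.
\end{lem}

\begin{proof}
The function $v(z)=\det(V(z)\br z^{-\delta})$ has Lipschitz logarithm. So the entire functions $w\mapsto\det D(z+w)/v(z)$, $z\in\C$, are bounded by $Ce^{C|w|}$. The strips cannot cover a long vertical segment, so each of these functions has modulus at least $c>0$ somewhere in a fixed disc. Thus they form a normal family whose closure does not contain $0$. Hurwitz's theorem gives the first assertion, and also the bound $|\det\DD|\ge c_\rho$ at distance at least $\rho$ from $\Lambda$. Cramer's rule completes the proof.
\end{proof}

Fix any $0<\rho\le1/(3N_0)$, and join two points of $\Lambda$ if their distance is less than $3\rho$. The connected components $\Lambda_k$ are the \emph{clusters}. Each contains at most $N_0$ zeros. Choose $z_k\in\Lambda_k$, assign it to one strip that contains it, and put $\xi_k=\Re z_k$. A unit interval contains a bounded number of the $\xi_k$. The $\rho$-neighbourhood of $\Lambda_k$ lies in the disc $|z-z_k|<1$. Its boundary $\gamma_k$ has bounded length and lies at distance $\rho$ from $\Lambda$.

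Let $\E_k$ be the finite-dimensional space of the functions
\begin{equation}\label{Ek}
f(t)=\frac1{2\pi i}\oint_{\gamma_k}e^{izt}D(z)^{-1}v(z)\,dz,\qquad v:\C\to\C^n\ \text{entire}.
\end{equation}
These are exactly the exponential polynomials with exponents in $\Lambda_k$ that solve $D(-i\partial)f=0$. We call $\{\E_k\}$ a \emph{Riesz basis} of a Hilbert space if its linear span is dense and $\|\sum f_k\|^2\asymp\sum\|f_k\|^2$ for finite sums with $f_k\in\E_k$. If the zeros are simple and separated and $\rho$ is small, this is the usual Riesz basis property of the normalized exponentials.

\paragraph{The basis theorem.}

\begin{thm}\label{basis}
Let $D$ be of class $(s,\delta)$, with $|\delta_j|<\frac12$ for all $j$. Then $\{\E_k\}$ is a Riesz basis of $H^s(I)$. Moreover, for every scalar entire function $\psi$,
\begin{equation}\label{mult}
\|\psi(-i\partial)f\|_s\le C\max_{\gamma_k}|\psi|\;\|f\|_s,\qquad f\in\E_k,
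\end{equation}
with $C$ independent of $k$ and $\psi$.
\end{thm}

\begin{proof}
We identify the dual of $H^s(I)$ with the space $X$ of row vectors $G$ that are transforms of elements of $\prod\widetilde H^{-s_j}(I)$. Call a rational row vector $R$ a \emph{$k$-fraction} if its poles lie in $\Lambda_k$, $R(\infty)=0$, and $RD$ is entire. For such $R$ put
\[
[R]=\max_{|z-z_k|=2}|R(z)\br{z_k}^{-\delta}| .
\]
For an entire row vector $G$, let $R_k^G$ be the sum of the principal parts of $GD^{-1}$ at the points of $\Lambda_k$. It is a $k$-fraction.

\emph{Step 1: the coefficients.} We have $GD^{-1}\br z^{-\delta}=GV^{-1}\DD^{-1}$. So Cauchy's formula on $\gamma_k$, Lemma~\ref{zeros} and subharmonicity give
\begin{equation}\label{loc}
[R_k^G]^2\lesssim\max_{\gamma_k}|GV^{-1}|^2\lesssim\int_{|z-z_k|<2}|GV^{-1}|^2\,d\mathrm{Area}.
\end{equation}
These discs have bounded overlap and lie in finitely many logarithmic strips. Integrating Theorem~\ref{PW}(i) in $K$, we obtain
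\begin{equation}\label{an}
\sum_k[R_k^G]^2\lesssim\sum_k\max_{\gamma_k}|GV^{-1}|^2\lesssim\|G\|_X^2 .
\end{equation}

\emph{Step 2: sums of fractions.} We prove that for any finite family of $k$-fractions $R_k$, at most one for each $k$,
\begin{equation}\label{sy}
\Big\|\sum_kR_kD\Big\|_X^2\lesssim\sum_k[R_k]^2 .
\end{equation}
Note that $R_kDV^{-1}=R_k\br z^{-\delta}\DD$. By the maximum principle, $|R_kDV^{-1}|\lesssim[R_k]$ for $|z-z_k|\le3$. For $|z-z_k|\ge3$, the Laurent expansion shows that the $j$th component of $R_k$ equals
\[
\frac{b_{kj}}{z-z_k}+O\Big(\frac{[R_k]\br{z_k}^{\delta_j}}{|z-z_k|^2}\Big),\qquad|b_{kj}|\le2[R_k]\br{z_k}^{\delta_j}.
\]
In particular, $R_kD$ is the transform of a distribution supported in $I$. By Theorem~\ref{PW}(ii), it suffices to estimate $\sum R_kDV^{-1}$ in $L^2$ on each curve $\Gamma_{\mu,0}$. We may assume that all $z_k$ in the sum are assigned to one strip $\Pi_{\mu',K}$.

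Let $z=z(\xi)\in\Gamma_{\mu,0}$. Put $y(\xi)=(\mu-\mu')\log\br\xi\pm1$, with the sign chosen so that $|y|\ge1$. For $\zeta\in[\xi_k,\xi_k+1]$,
\[
(z-z_k)-(\xi+iy(\xi)-\zeta)=O(\log(2+|\xi-\xi_k|)).
\]
The second bracket has modulus $\gtrsim\br{\xi-\xi_k}$, and so does the first when $|z-z_k|\ge3$. Hence
\[
\frac{\mathbf 1_{\{|z-z_k|\ge3\}}}{z-z_k}=\int_{\xi_k}^{\xi_k+1}\frac{d\zeta}{\xi+iy(\xi)-\zeta}+O(\br{\xi-\xi_k}^{-7/4}).
\]
Put $h_j=\sum_kb_{kj}\mathbf 1_{[\xi_k,\xi_k+1]}$. Since $\br\xi^{-\delta_j}\br{\xi_k}^{\delta_j}\lesssim\br{\xi-\xi_k}^{1/2}$, we arrive at
\[
\Big|\sum_kR_kDV^{-1}(z)\Big|\lesssim\sum_j\br\xi^{-\delta_j}\Big|\int_\R\frac{h_j(\zeta)\,d\zeta}{\xi+iy(\xi)-\zeta}\Big|+\sum_k[R_k]\br{\xi-\xi_k}^{-5/4}.
\]
By Schur's test, the squared $L^2$ norm of the last sum is $\lesssim\sum[R_k]^2$. The Cauchy integral is a multiple of the Poisson integral of a Riesz projection of $h_j$, so it is dominated by the Hardy--Littlewood maximal function of that projection. The weight $\br\xi^{-2\delta_j}$ satisfies the Muckenhoupt condition $(A_2)$, because $|\delta_j|<\frac12$. The maximal operator and the Riesz projections are bounded on $L^2$ with such a weight \cite{M,HMW}. Since $\int|h_j|^2\br\zeta^{-2\delta_j}d\zeta\lesssim\sum[R_k]^2$, this proves (\ref{sy}).

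\emph{Step 3: the expansion.} For $G\in X$ put $Q_kG=R_k^GD$. The $Q_k$ are projections, and $Q_kQ_l=0$ for $k\ne l$. By (\ref{an}) and (\ref{sy}), $\|Q_kG\|_X\asymp[R_k^G]$, and the series $\sum Q_kG$ converges in $X$, hence locally uniformly.

Let $G_0=G-\sum Q_kG$. All principal parts of $G_0D^{-1}$ vanish, so this function is entire. The function $G_0V^{-1}$ grows at most polynomially. By Lemma~\ref{zeros}, so does $G_0D^{-1}$ on and outside the contours $\gamma_k$, and therefore everywhere. Thus $G_0=pD$ with a polynomial row $p$. On $\Gamma_*$ we have $|G_0V^{-1}|\gtrsim|p\br z^{-\delta}|$, and the left side is square integrable by Theorem~\ref{PW}(i). As $\delta_j<\frac12$, this forces $p=0$. Consequently
\[
G=\sum Q_kG,\qquad\|G\|_X^2\asymp\sum\|Q_kG\|_X^2 .
\]

\emph{Step 4: duality.} The ranges of the $Q_k$ form a Riesz basis of $X$. So the ranges of the transposed projections $P_k$ form a Riesz basis of $H^s(I)$. For $f$ as in (\ref{Ek}),
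\[
(g,f)=\frac1{2\pi i}\oint_{\gamma_k}GD^{-1}v\,dz=\frac1{2\pi i}\oint_{\gamma_k}R_k^Gv\,dz .
\]
Hence $\ker Q_k$ is the annihilator of $\E_k$, and the range of $P_k$ is $\E_k$. The same formula gives $(g,\psi(-i\partial)f)=(g_1,f)$, where $g_1$ has the transform $R_k^{\psi G}D$. By (\ref{loc})--(\ref{sy}), the norm of this transform is at most $C\max_{\gamma_k}|\psi|\,\|G\|_X$. This proves (\ref{mult}).
\end{proof}

\paragraph{Uniqueness of the order.}
In the rest of this section $n=1$. A function of class $(\nu,0)$ is also of class $(\nu+\delta,\delta)$ for every constant $\delta$. This turns out to be the only freedom.

\begin{thm}\label{unique}
Let $D$ be a scalar function of class $(\nu,0)$, and let $s$ be any Lipschitz function on $I$. Then $\{\E_k\}$ is a Riesz basis of $H^s(I)$ if and only if $s=\nu+\delta$ with a constant $\delta\in(-\frac12,\frac12)$. If $s-\nu$ is not constant, then $\{\E_k\}$ is not a Schauder basis of subspaces of $H^s(I)$ in any ordering.
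\end{thm}

\begin{proof}
Sufficiency follows from Theorem~\ref{basis}. Suppose that $\{\E_k\}$ is a Schauder basis of $H^s(I)$. Then it is complete, and its coordinate projections $P_k'$ are uniformly bounded. Let $P_k$ and $Q_k$ be the projections constructed above for the order $\nu$.

\emph{Step 1: $P_k'=P_k$ on smooth functions.} Let $g\in\widetilde H^{-s}(I)$ annihilate all $\E_l$ with $l\ne k$. By the growth argument in Step~3 above, $R=G/D$ is rational, with poles in $\Lambda_k$. Suppose that $R$ does not vanish at infinity. Then, outside a compact set, $1/R$ satisfies the multiplier bounds of (P2). So $D=G/R$ is the transform of an element of $\widetilde H^{-s}(I)$. This element annihilates every $\E_l$, which contradicts completeness.

Hence $R$ is a $k$-fraction, and $G$ lies in the range of $Q_k$. The functionals $g$ under consideration form a space of dimension $\dim\E_k$, so their transforms fill that range. This proves the claim. It also shows that $D/(z-z_k)$ is the transform of an element of $\widetilde H^{-s}(I)$, while $D$ is not.

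\emph{Step 2: wave packets.} Write $f\in\E_k$ as $p(t)e^{iz_kt}$, and put $|p|=\|p\|_{L^2(I)}$. The function $p$ solves a monic differential equation of order $N_0$ whose constant coefficients are bounded uniformly in $k$. By compactness, $|p|$ is equivalent, uniformly in $k$, to each $C^m(I)$ norm of $p$ and to its $L^2$ norm on each fixed subinterval.

Let $\chi\in C_0^\infty(\alpha,\beta)$ be supported within distance $\epsilon$ of a point $t_0\in I$, and let $z\in\Pi_{\mu,K}$. Each $C^m$ norm of $\chi pe^{-t\Im z}$ is $\lesssim|p|\br z^{-\mu t_0+C\epsilon}$. Here and below the implicit constants may depend on $\chi,\epsilon,m$, while the constants $C$ in the exponents do not. Therefore, for real $\tau$ and every $m$,
\begin{equation}\label{wp}
\Big|\int\chi pe^{izt}e^{-i\tau t}dt\Big|\lesssim|p|\br z^{-\mu t_0+C\epsilon}\br{\tau-\Re z}^{-m}.
\end{equation}
Let $s'$ be any Lipschitz order. By (P3) we may bound it by its maximum near $t_0$, and (\ref{wp}) gives
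\begin{equation}\label{wp2}
\|\chi pe^{izt}\|_{s'}\lesssim|p|\br z^{s'(t_0)-\mu t_0+C\epsilon}.
\end{equation}
The same estimates hold with $\bar p$ or $1$ in place of $p$.

Let $z_k\in\Pi_{\mu,K}$. Pair $f=pe^{iz_kt}$ with $\chi\bar pe^{-iz_kt}$, where $\chi\ge0$ is nonzero and is supported near a maximum point of $s'(t)-\mu t$. The result is $\gtrsim|p|^2$. Applying (\ref{wp2}) with $-s'$ and $-z_k$, we get
\begin{equation}\label{low}
|p|\lesssim\br{z_k}^{-\sigma_{s'}(\mu)+C\epsilon}\|f\|_{s'} .
\end{equation}

\emph{Step 3: $s-\nu$ is constant.} Let $t_0$ be an interior point of an edge of $\nu$, and let $\mu_0$ be the slope of that edge. Take $f_\tau=\chi e^{i\tau t}$ with $\|\chi\|_{L^2}=1$ and $\chi$ supported within $\epsilon$ of $t_0$. By Theorem~\ref{basis},
\begin{equation}\label{one}
1=\sum_k(\bar f_\tau,P_kf_\tau).
\end{equation}
For both $s'=\nu$ and $s'=s$ we have $\|P_kf_\tau\|_{s'}\lesssim\tau^{s'(t_0)+C\epsilon}$ as $\tau\to\infty$. By (\ref{wp}) and (\ref{low}), the terms of (\ref{one}) assigned to the strip of slope $\mu$ add up to
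\[
O\big(\tau^{\,s'(t_0)-\mu t_0-\sigma_{s'}(\mu)+C\epsilon}\big).
\]
For $\mu\ne\mu_0$ take $s'=\nu$. The exponent is then negative for small $\epsilon$. For $\mu=\mu_0$ take $s'=s$. By (\ref{one}), this last exponent cannot be negative for any small $\epsilon$. So $s(t_0)-\mu_0t_0=\sigma_s(\mu_0)$. Thus $s-\nu$ is constant on each edge, and by continuity it equals one constant $\delta$ on $I$.

\emph{Step 4: the range of $\delta$.} We have $|D|/V_s\lesssim\br z^{-\delta}$ in $\C$, and $|D|/V_s\asymp\br z^{-\delta}$ on $\Gamma_*$. Theorem~\ref{PW} and the last sentence of Step~1 give $-\frac12<\delta\le\frac12$.

Suppose that $\delta=\frac12$ and that $\{\E_k\}$ is a Riesz basis. Then the ranges of the $Q_k$ form a Riesz basis of the dual space. By Theorem~\ref{PW}(ii), the functions $G_k=z_kD/(z_k-z)$ satisfy
\[
\|G_k\|^2\lesssim|z_k|^2\int\br{\xi-\xi_k}^{-2}\br\xi^{-1}d\xi\lesssim\br{z_k}.
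\]
Let $n(\tau)$ be the number of $k$ with $\tau\le\xi_k\le2\tau$, and let $G$ be the sum of the corresponding $G_k$. Then $\|G\|^2\lesssim\tau n(\tau)$. For large $\tau$, and for $z\in\Gamma_*$ with $|\Re z|\le\tau/2$, we have $|z|<|z_k|$ and so $\Re\frac{z_k}{z_k-z}\ge\frac12$. By Theorem~\ref{PW}(i), $\|G\|^2\gtrsim n(\tau)^2\log\tau$. Hence $n(\tau)\lesssim\tau/\log\tau$.

We show that in fact $n(\tau)\gtrsim\tau$. Let $[t_1,t_2]$ be an edge of $\nu$ with slope $\mu$, and let $z\in\Gamma_{\mu,0}$. For $|w|=r\le|z|/2$,
\[
\log V_\nu(z+w)\ge\log V_\nu(z)+\max(-t_1\Im w,-t_2\Im w)-C,
\]
with $C$ independent of $z$ and $r$. The mean of the maximum over the circle $|w|=r$ is $(t_2-t_1)r/\pi$. If $D$ has no zeros within distance $r+1$ of $z$, then $\log|D|$ is harmonic there. By Lemma~\ref{zeros}, it equals $\log V_\nu+O(1)$ on the disc of radius $r$. The mean value property then bounds $r$ by a constant. So all sufficiently distant points of $\Gamma_{\mu,0}$ lie within a fixed distance of $\Lambda$. This gives $n(\tau)\gtrsim\tau$, a contradiction.
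\end{proof}

\paragraph{Longer intervals.}
The next theorem plays the role of Ingham's inequality.

\begin{thm}\label{ingham}
Let $D$ be a scalar function of class $(\nu,0)$ on $I$, and let $s$ be a polygon on a strictly longer interval $J$. Suppose that for each edge of $\nu$, the polygon $s$ has an edge of the same slope and at least the same length. Then $\{\E_k\}$ is a Riesz basis of its closed span in $H^s(J)$.
\end{thm}

\begin{proof}
For $p,q,b>0$ consider the Kummer function
\[
F(z)=\int_0^be^{izt}t^{p-1}(b-t)^{q-1}dt .
\]
By \cite[13.4.1 and 13.7.2]{DLMF}, for large $|z|$ it is a sum of two terms with moduli $\asymp|z|^{-p}$ and $\asymp|z|^{-q}|e^{ibz}|$. By (\ref{out}), $F$ is of class $(\ell,0)$, where $\ell$ is affine on $[0,b]$ with $\ell(0)=-p$ and $\ell(b)=-q$. Multiplying by polynomials and by factors $e^{iaz}$, $a\in\R$, we get a function of class $(\ell,0)$ for any affine $\ell$ on any interval.

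For two polygons we have $V_{\nu_1}V_{\nu_2}=V_{\nu_3}$, where the subgraph of $\nu_3$ is the Minkowski sum of the subgraphs of $\nu_1$ and $\nu_2$. Under this operation the lengths of edges of equal slope add. By assumption, $s$ is obtained from $\nu$ by adding one or more affine functions in this way. So there is an entire function $F_1$ such that $DF_1$ is of class $(s,0)$.

Apply Theorem~\ref{basis} to $DF_1$, choosing its clusters to have diameter less than $3\rho$. Each of them meets at most one cluster of $D$. Hence the spaces $\E_k$ lie in the spans of pairwise disjoint parts of a Riesz basis of $H^s(J)$, and the assertion follows.
\end{proof}

\section{Exponential solutions of time-delay equations}

\paragraph{Scalar equations of the general form.}
Consider an equation of arbitrary order and its characteristic function,
\begin{equation}\label{gen}
\sum_{j=0}^Np_j(-i\partial)\,x(t-r_j)=0,\qquad D(z)=\sum_{j=0}^Np_j(z)e^{-ir_jz},
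\end{equation}
where the $p_j$ are complex polynomials, and $p_0$ and $p_N$ are nonzero. Its \emph{Newton polygon} $\nu$ is the least concave function on $[-1,0]$ with $\nu(-r_j)\ge\deg p_j$ whenever $p_j\ne0$. For (\ref{char}) this is the function (\ref{nu}).

\begin{thm}\label{scalar}
The function $D$ in {\rm(\ref{gen})} is of class $(\nu,0)$. For a Lipschitz function $s$ on $[-1,0]$, the spaces $\E_k$ of exponential solutions form a Riesz basis of $H^s(-1,0)$ if and only if $s-\nu$ is a constant in $(-\frac12,\frac12)$. If $s-\nu$ is not constant, they do not form a Schauder basis in any ordering.
\end{thm}

\begin{proof}
Each term of $D$ is $O(V_\nu)$. Fix a large $K_1$. By (\ref{out}), outside sufficiently wide strips $|z|$ is large and $|\Im z-\mu\log\br z|\ge K_1$ for every slope $\mu$ of $\nu$. For such $z$, all slopes of the concave function $\theta\mapsto\nu(\theta)\log\br z-\theta\Im z$ have modulus at least $K_1$. Its maximum is therefore attained at a vertex $-r_m$, where $\nu(-r_m)=\deg p_m$. The $m$th term of $D$ has modulus $\asymp V_\nu(z)$. The $j$th term is $O(e^{-K_1|r_j-r_m|}V_\nu(z))$. So $|D|\asymp V_\nu$ outside the strips if $K_1$ is large. It remains to apply Theorem~\ref{unique}.
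\end{proof}

We return to (\ref{eq}) and put $\HH=H^\nu(-1,0)$. Let $P_k$ be the projections of the Riesz basis $\{\E_k\}$ in $\HH$. As the space of initial states we take $Y=M^2$ if $r_*=0$, and otherwise
\[
Y=\{\varphi\in L^2(-1,0):\ \varphi|_{(-r_*,0)}\in W^{1,2}\}.
\]
The method of steps shows that (\ref{eq}) is well posed in $Y$. Let $S(t)$ be the semigroup of the uncontrolled equation. Since $0\le\nu\le1$, $\nu=1$ on $[-r_*,0]$ and $\nu>\frac12$ near $0$, we have continuous embeddings
\[
W^{1,2}(-1,0)\subset\HH\subset Y .
\]
In the retarded case a function $\varphi\in\HH$ is identified with the pair $(\varphi(0),\varphi)$.

\begin{cor}\label{semi}
The operators $S(t)$ form a strongly continuous semigroup on $\HH$, and $\|S(t)\varphi\|_\HH^2\asymp\sum\|S(t)P_k\varphi\|_\HH^2$ uniformly in $t\ge0$.
\end{cor}

\begin{proof}
On $\E_k$ the operator $S(t)$ is $\psi(-i\partial)$ with $\psi(z)=e^{izt}$. The slopes of $\nu$ are nonnegative, so $\Im z$ is bounded below on $\Lambda$. By (\ref{mult}), $\|S(t)\varphi\|_\HH\le Ce^{Ct}\|\varphi\|_\HH$ for finite sums of exponential solutions. Such sums are dense in $\HH$ and $S(t)$ is continuous on $Y$, so the assertions follow.
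\end{proof}

\paragraph{Retarded equations.}
If $r_*=0$, then $\nu(\theta)=1+\theta$ and $\Lambda\subset\Pi_{1,K}$. As $z\to\infty$ in $\Lambda$ we have $a_Ne^{-iz}=iz(1+o(1))$, and so
\begin{equation}\label{lim}
\frac{D(z+w)}{iz}\to1-e^{-iw}\quad\text{locally uniformly in }w .
\end{equation}
Thus the zeros are separated, all but finitely many clusters consist of one simple zero, and $|D'(z_k)|\sim|z_k|$.

Suppose that all zeros are simple, and take $\rho$ so small that the clusters are single points. By Corollaries~\ref{norm} and~\ref{semi}, the solutions with initial states in $\HH$ are exactly the series $x(t)=\sum c_ke^{iz_kt}$ with $\sum\br{z_k}^2|c_k|^2<\infty$, and
\[
\|x(t+\cdot)\|^2_{H^{1+\theta}(-1,0)}\asymp\sum_k\br{z_k}^2|c_k|^2e^{-2t\Im z_k},\qquad t\ge0 .
\]
In particular, $S(t)$ on $\HH$ is similar to a diagonal semigroup on $\ell^2$.

\paragraph{Systems.}
The characteristic matrix of (\ref{sys}) is
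\[
D(z)=iz\,(I_n-A_{-1}e^{-iz})-Ae^{-iz}-\int_{(-1,0]}e^{iz\theta}d\eta(\theta).
\]
Choose coordinates in which $A_{-1}=\operatorname{diag}(J_0,J_1,\ldots,J_q)$. Here $J_0$ is invertible, and $J_1,\ldots,J_q$ are nilpotent Jordan blocks of sizes $n_1,\ldots,n_q$, with ones above the diagonal. Either part may be absent. For $1\le b,c\le q$ let $\widehat A_{bc}$ be the entry of $A$ in the last row of block $b$ and the first column of block $c$. We assume that
\begin{equation}\label{lid}
\det\big(\widehat A_{bc}\big)_{n_b\ge p,\ n_c\ge p}\ne0\qquad\text{for each }p\in\{n_1,\ldots,n_q\}.
\end{equation}
For given $A_{-1}$ this fails only on a proper algebraic set of matrices $A$. The condition, and the diagonal scaling used below, come from Lidskii's perturbation theory of Jordan blocks \cite{Li}.

Fix a number $\delta_*$. If the index $j$ belongs to $J_0$, put $\mu_j=0$ and $\delta_j=\delta_*$. If $j$ is the $a$th index of a block $J_b$, $b\ge1$, put
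\[
\mu_j=\frac1{n_b},\qquad\delta_j=\delta_*-\frac{n_b-a}{n_b}.
\]
The $\delta_j$ range over an interval of length less than $1$. So we can choose $\delta_*$ such that all $|\delta_j|<\frac12$, and we do so.

\begin{thm}\label{system}
Under condition {\rm(\ref{lid})}, the spaces $\E_k$ of exponential solutions of {\rm(\ref{sys})} form a Riesz basis of $\prod_jH^{s_j}(-1,0)$, where $s_j(\theta)=1+\delta_j+\mu_j\theta$, and {\rm(\ref{mult})} holds. In particular, for $A_{-1}=0$ and $\det A\ne0$ they form a Riesz basis of $H^{1+\theta}(-1,0)^n$.
\end{thm}

\begin{proof}
We check that $D$ is of class $(s,\delta)$. Put $\omega_j=e^{-iz}\br z^{-\mu_j}$, so that $V_{s_j}=\br z^{1+\delta_j}\max(1,|\omega_j|)$. A term $e^{iz\theta}$, $-1\le\theta\le0$, in the entry $(m,j)$ of $D$ contributes to $\DD$ a term of modulus at most
\[
\br z^{\delta_m-\delta_j-1+\mu_j|\theta|}.
\]
The exponent is nonpositive. It vanishes exactly when $\theta=-1$, $\delta_m=\delta_*$, and $j$ is the first index of a nilpotent block. Let $A'$ be obtained from $A$ by keeping these entries $(m,j)$ and replacing the others by zero. Note also that $\delta_m-\delta_j=-\mu_j$ whenever $(A_{-1})_{mj}\ne0$.

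Let $\mathbf e_j$ be the coordinate vectors. By dominated convergence, uniformly as $|z|\to\infty$,
\[
\DD(z)\mathbf e_j=\frac{1}{\max(1,|\omega_j|)}\Big(\frac{iz}{\br z}\,(\mathbf e_j-\omega_jA_{-1}\mathbf e_j)-\omega_jA'\mathbf e_j\Big)+o(1).
\]
Hence $\DD$ is bounded.

Take any sequence of points lying outside the strips of widths $K\to\infty$. By (\ref{out}), along a subsequence each $|\omega_j|$ tends to $0$ or to $\infty$. Since $|\omega_j|$ decreases as $\mu_j$ grows, the set $\Sigma$ of indices with $|\omega_j|\to\infty$ is either empty or consists of $J_0$ and all nilpotent blocks of size at least some $p$. Up to unimodular factors, the $j$th column of $\DD$ tends to
\begin{itemize}
\item $\mathbf e_j$, if $j\notin\Sigma$;
\item $A_{-1}\mathbf e_j$, if $j\in\Sigma$ is not the first index of a nilpotent block;
\item $A'\mathbf e_j$ otherwise.
\end{itemize}
The columns of the first two kinds span all coordinate directions except the last ones of the nilpotent blocks in $\Sigma$. So $|\det\DD|$ tends either to $1$ or to $|\det J_0|$ times the modulus of a determinant in (\ref{lid}), where empty determinants equal $1$. These limits are nonzero. Therefore $|\det\DD|$ is bounded below outside sufficiently wide strips, and Theorem~\ref{basis} applies.

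For $A_{-1}=0$ all $n_b$ equal $1$ and $\widehat A=A$, and we may take $\delta_*=0$.
\end{proof}

For invertible $A_{-1}$, condition (\ref{lid}) is empty, and the choice $\delta_*=0$ gives the familiar space $W^{1,2}$ of the neutral theory.

\begin{rem}
A weaker statement holds for every system with point-wise delays whose determinant $\det D\not\equiv0$ has infinitely many zeros. Each component of an exponential solution solves the scalar equation with characteristic function $\det D$. Let $\nu$ be the Newton polygon of $\det D$, and let $I$ be its interval. The proof of Theorem~\ref{scalar} works on any interval. So the spaces of exponential solutions belonging to the clusters of $\det D$ form a Riesz basis of their closed span in $H^\nu(I)^n$.
\end{rem}

\section{Spectral series of the optimal controls}

Write $U_T\varphi=\widehat u_T(\cdot\,;\varphi)$. There are two natural series for this control. One comes from expanding the initial state, and the other from expanding the control in the characteristic space.

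\paragraph{Scalar equations of the general form.}
For (\ref{eq}) and $T>1$, the map $U_T:Y\to L^2(0,T)$ is linear and bounded. Indeed, multiply the uncontrolled solution by a smooth function equal to $1$ for $t\le0$ and to $0$ for $t\ge T-1$. Substituting the product in (\ref{eq}) gives a null control that depends linearly and boundedly on $\varphi$. The optimal control is its projection onto the orthogonal complement of the closed subspace $\mathcal U_T(0)$ of null controls for the zero state.

\begin{thm}\label{control}
Consider the equation {\rm(\ref{eq})}, and let $T>1$.

{\rm(i)} For every $\varphi\in\HH$, in particular for every $\varphi\in W^{1,2}(-1,0)$,
\begin{equation}\label{modal}
U_T\varphi=\sum_kU_TP_k\varphi ,
\end{equation}
and the series converges unconditionally in $L^2(0,T)$.

{\rm(ii)} Put $s_T(t)=\nu(\min(t,1)-1)-1$ for $0\le t\le T$. Every $v\in E_T$ has a unique expansion $v=\sum v_k$, $v_k\in\E_k$, that converges in $H^{s_T}(0,T)$. The convergence is unconditional, and it also holds in $L^2(1-r_*,T)$. This applies to $v(t)=\widehat u_T(T-t;\varphi)$ for every $\varphi\in Y$.
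\end{thm}

\begin{proof}
Part (i) follows from Theorem~\ref{scalar} and the embedding $\HH\subset Y$.

The polygon $s_T$ satisfies the assumptions of Theorem~\ref{ingham}. So $\{\E_k\}$ is a Riesz basis of its closed span in $H^{s_T}(0,T)$. Since $s_T\le0$, this span contains $E_T$. Since $s_T=0$ on $[1-r_*,T]$, convergence in $H^{s_T}(0,T)$ implies convergence in $L^2(1-r_*,T)$.

The inclusion $\widehat u_T(T-\cdot\,;\varphi)\in E_T$ is the result of \cite{B}. We add a short proof that covers all $T>1$ and multiple zeros. Let $f\in L^2(0,T)$ annihilate all exponential solutions, let $F$ be its transform, and put $u(t)=f(T-t)$. The solution $x$ with zero initial state and control $u$, extended by zero, satisfies
\[
\int_0^\infty e^{-izt}x(t)\,dt=e^{-izT}F(z)/D(z)
\]
for large negative $\Im z$. The right side is entire. Since $V_\nu\ge\max(1,e^{\Im z})$, Lemma~\ref{zeros} and the maximum principle show that it is $O(\max(1,e^{(T-1)\Im z}))$. Thus $x$ vanishes for $t\ge T-1$, and $u\in\mathcal U_T(0)$. The coefficients are real, so also $\bar u\in\mathcal U_T(0)$. The optimal control is orthogonal to $\bar u$, which means that $f$ annihilates $\widehat u_T(T-\cdot\,;\varphi)$. This proves the inclusion.
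\end{proof}

\paragraph{Retarded equations.}
Let $r_*=0$. The generator $\mathcal A$ of $S(t)$ on $M^2$ has domain $W^{1,2}(-1,0)$ and spectrum $i\Lambda$, and its root vectors are the exponential solutions; see \cite{BM,De}. Its spectral projection for $i\Lambda_k$ agrees with $P_k$ on exponential solutions, hence on $\HH$. We denote it by $P_k$ as well. So the series (\ref{modal}) makes sense for all $\varphi\in M^2$. It is the series to which a summation method is applied in \cite{BL}.

\begin{thm}\label{two}
Let {\rm(\ref{eq})} be retarded. If $T\ge2$, then {\rm(\ref{modal})} holds for every $\varphi\in M^2$, with unconditional convergence in $L^2(0,T)$. If $1<T<2$, there is $\varphi\in M^2$ for which the terms of this series are unbounded in $L^2(0,T)$.
\end{thm}

\begin{proof}
Fix $\lambda\notin i\Lambda$. For $\varphi\in M^2$ put $\varphi_1=(\mathcal A-\lambda)^{-1}\varphi\in W^{1,2}\subset\HH$. Then $S(1)P_k\varphi=\psi(-i\partial)P_k\varphi_1$ with $\psi(z)=(iz-\lambda)e^{iz}$. This function is bounded in every strip $\Pi_{1,K}$. By (\ref{mult}),
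\[
\sum_k\|S(1)P_k\varphi\|_\HH^2\lesssim\|\varphi_1\|_\HH^2\lesssim\|\varphi\|_{M^2}^2 .
\]
So $\sum S(1)P_k\varphi$ converges unconditionally in $\HH$ and defines a bounded operator on $M^2$. This operator equals $S(1)$ on the dense subspace $\HH$. Therefore
\begin{equation}\label{S1}
S(1)\varphi=\sum_kS(1)P_k\varphi\quad\text{unconditionally in }M^2,\qquad\varphi\in M^2 .
\end{equation}

Let $\widetilde x$ be the uncontrolled solution with initial state $\varphi$. Keep this initial state, and put $x(t)=\widetilde x(t)-t\,\widetilde x(1)$ on $[0,1]$ and $x(t)=0$ for $t\ge1$. On $(0,1)$ the corresponding control is $\widetilde x(1)$ times a fixed bounded function. On $(1,2)$ it is $-\sum a_jx(t-r_j)$, which involves $x$ only at positive times. Afterwards it is zero. Hence
\begin{equation}\label{wait}
\|U_T\varphi\|_{L^2}\lesssim\|S(1)\varphi\|_{M^2}
\end{equation}
for $T\ge2$. Apply this to $\varphi$ minus a finite sum of the $P_k\varphi$. Together with (\ref{S1}), it gives the first assertion.

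Now let $1<T<2$, and let $|z_k|$ be large, so that $\Lambda_k$ is one simple zero. Put $e_k(\theta)=e^{iz_k\theta}$, and define a functional on $M^2$ by
\[
w_k(y,x_0)=y+\sum_{j=1}^Na_j\int_{-r_j}^0e^{-iz_k(\theta+r_j)}x_0(\theta)\,d\theta .
\]
Its transform is $D(z)/(i(z-z_k))$, so $P_k\varphi=iw_k(\varphi)e_k/D'(z_k)$. Since $e^{\Im z_k}\asymp|z_k|$, the term $j=N$ dominates, and $\|w_k\|\gtrsim|z_k|(\log|z_k|)^{-1/2}$.

Let $u=U_Te_k$, and let $x$ be the corresponding solution. The integrals of $e_k$ over subintervals of $[-1,0]$ are bounded uniformly in $k$. So the integrated equation and Gronwall's inequality give $|x(t)|\lesssim1+\|u\|_{L^2}$ on $[0,1]$. On $(T-1,1)$ the solution vanishes, and therefore
\[
u(t)=-a_Ne^{iz_k(t-1)}+O\big(|z_k|^{r_{N-1}-t}+1+\|u\|_{L^2}\big).
\]
Taking the norm in $L^2(T-1,1)$, we get $\|u\|_{L^2}\gtrsim|z_k|^{2-T}(\log|z_k|)^{-1/2}$. By (\ref{lim}), $|D'(z_k)|\sim|z_k|$. Thus
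\[
\|U_TP_k\|_{M^2\to L^2}\gtrsim\frac{|z_k|^{2-T}}{\log|z_k|}\to\infty ,
\]
and the Banach--Steinhaus theorem completes the proof.
\end{proof}

\paragraph{Systems.}
Here $M^2=\C^n\times L^2(-1,0;\C^n)$, and the $P_k$ are again the spectral projections of the clusters.

\begin{cor}
Consider {\rm(\ref{sys})} with $A_{-1}=0$ and $\det A\ne0$. Suppose that every state in $M^2$ is null-controllable at time $T_0$. Then {\rm(\ref{modal})} holds, with unconditional convergence in $L^2$, for all $\varphi\in H^{1+\theta}(-1,0)^n$ if $T\ge T_0$, and for all $\varphi\in M^2$ if $T\ge T_0+1$.
\end{cor}

\begin{proof}
For $T\ge T_0$ the operator $U_T$ is bounded on $M^2$ by the closed graph theorem. So the first assertion follows from Theorem~\ref{system}. The proof of (\ref{S1}) applies without change. For $T\ge T_0+1$ we may leave the system uncontrolled until time $1$ and then use $U_{T_0}S(1)\varphi$. This gives (\ref{wait}), and hence the second assertion.
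\end{proof}

\begin{rem}
The system $\dot{\mathbf x}(t)=A\mathbf x(t-1)+\mathbf bu(t)$ with a controllable pair $(A,\mathbf b)$ is null-controllable at every time $T>n$ \cite{B}. If $\det A\ne0$, its optimal control is therefore given by (\ref{modal}) for all initial states in $W^{1,2}$ when $T>n$, and for all states in $M^2$ when $T>n+1$.
\end{rem}

\end{document}
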